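# A Cube-Root Threshold for Approximating Age Optimal Randomized Trajectories on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile agent gathers updates from $n$ weighted ground terminals on a connected undirected mobility graph. In each slot it either stays in place or crosses an edge. A randomized trajectory is a Markov chain on the terminals, not necessarily reversible. We determine the exponent to which the best such trajectory for weighted average age of information can be approximated. For arbitrary positive weights, we give a randomized polynomial time algorithm whose average age is within a factor $n^{1/3}2^{O(\sqrt{\log n})}$ of the best randomized trajectory. We also show that a factor $n^{1/3-\epsilon}$ is NP-hard for every $\epsilon>0$, even with equal weights. The same hardness holds for minimizing the Kemeny constant over doubly stochastic chains. The analysis of the algorithm rests on a Gaussian bound for round trips that holds for every Markov chain on an undirected graph.

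## I. Introduction

A vehicle that collects measurements from scattered sensors must revisit each of them often enough to keep its data useful. Age of information [2] measures how well it does so, by recording the time since the latest update from each sensor was generated. A simple way to route such a vehicle is to store a probability distribution at each location and let it determine the next move.

Tripathi, Talak and Modiano [1] studied these *randomized trajectories* on a general mobility graph. They showed that randomized trajectories minimize peak age, and wrote the minimization of weighted average age over them as a non-convex program. They left that program unsolved and proposed a heuristic based on fast mixing. The heuristic is within a factor $8\mathcal H$ of the best trajectory of any kind, where the mixing time $\mathcal H$ can be of order $n^2$.

The same difficulty arises in robotic surveillance. There, the Kemeny constant with a prescribed stationary distribution can be minimized over reversible chains by convex programming [3]. Reversibility is costly: on a cycle it loses a factor of order $n$. For general chains, Franssen, Zocca and Heidergott [5] give a gradient method that converges to a stationary point, and Duan and Bullo [4] list efficient optimization with guarantees as an open problem. One can also enlarge the state space [6], but this gives the agent memory and changes the problem. For the program of [1], we know of no earlier $n^{1-\Omega(1)}$ approximation and no superconstant hardness.

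We show that on undirected graphs the approximation threshold of this program is $n^{1/3\pm o(1)}$. Theorem 1 proves that a factor $n^{1/3-\epsilon}$ is NP-hard, even with equal weights. Theorem 3 attains the factor $n^{1/3}2^{O(\sqrt{\log n})}$ in randomized polynomial time, for every connected undirected graph and all positive weights. In both theorems the benchmark is the best randomized trajectory.

The algorithm needs a lower bound that applies to non-reversible chains. An agent without memory can keep its direction along a cycle, but loses it where its outward and return routes meet. We therefore measure distance by charging $\sqrt k$ for a cycle of length $k$. Theorem 2 shows that, up to logarithmic factors, round trips of every Markov chain are diffusive in this distance. It is an analogue of the Carne–Varopoulos bound for reversible chains [7], [8], which Mathieu [9] extended to centered walks.

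Several earlier ideas enter the proofs. The test function for Theorem 2 is in the spirit of non-reversible variational principles [10]. Joining each terminal to other terminals by disjoint paths follows Chuzhoy and Khanna [11]. We also use cost shares from random sampling [12], the local ratio method [13], and nowhere-zero flows [16].

Section II sets up the model, and Section III proves hardness. Section IV develops the lower bound, Section V gives the algorithm, and Section VI concludes. Longer proofs are in the Appendix.

## II. System Model

The mobility graph $G=(V,E)$ is connected and undirected, with $n=|V|$. Terminal $i$ has a rational weight $w_i>0$, and $W=\sum_i w_i$. The age of a terminal drops to $1$ after a visit and otherwise grows by $1$ per slot.

### A. Age Metric and Trajectory Space

A *randomized trajectory* is an irreducible transition matrix $\mathbf P$ with $P_{ij}=0$ unless $i=j$ or $ij\in E$. Let $\pi$ be its stationary distribution and $\tau_i\ge0$ the hitting time of $i$. By [1, Theorem 1] and the hitting time formula in [14, Ch. 2], its network average age is

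$$A^{\rm ave}(\mathbf P)=\sum_i w_i\,(1+\mathbb E_\pi\tau_i).\tag{1}$$

Let $A^*$ be the infimum of (1) over randomized trajectories. Simple random walk on a spanning tree shows that $W\le A^*\le 2n^2W$. We may therefore assume that $n$ exceeds any absolute constant.

We write $f\lesssim g$ for $f\le 2^{O(\sqrt{\log n})}g$. All implicit constants are absolute unless they are marked otherwise.

### B. Circulations and Resistance

A *circulation* is a nonnegative irreducible matrix $Q$ whose row and column sums agree. Write $Q(y)$ for the row sums and $|Q|$ for the total. It defines the chain $P_{yz}=Q_{yz}/Q(y)$, with $\pi_y=Q(y)/|Q|$, and every irreducible chain arises in this way. Put

$$Lu(y)=\sum_zQ_{yz}(u(y)-u(z)),\qquad \mathcal E(u)=\sum_{y,z}Q_{yz}(u(y)-u(z))^2=2u^{\mathsf T}Lu.$$

We call $\mathcal E(u)$ the *energy* of $u$, and write $\delta_v$ for the unit vector at $v$. The following facts are standard and do not need reversibility [10], [14], [15].

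**(F1)** If $b$ sums to zero, then $Lu=b$ is solvable, and $\|b\|^2:=b^{\mathsf T}u=\mathcal E(u)/2$ defines a Euclidean norm. The norm is unchanged when $Q$ is transposed. The *resistance* is $R(s,t)=\|\delta_t-\delta_s\|^2$. The *potential from $s$ to $t$* solves $Lu=\delta_t-\delta_s$ with $u(s)=0$, and satisfies $0\le u\le u(t)=R(s,t)$.

**(F2)** For $v\notin Y$, let $1/R(v,Y)$ be $Q(v)$ times the probability that the chain from $v$ reaches $Y$ before returning to $v$. This agrees with (F1) for singletons, and $R(v,Y)$ is nonincreasing in $Y$. Every cut separating $s$ and $t$ carries at least $1/R(s,t)$ in each direction.

**(F3)** $\mathbb E_\pi\tau_i=|Q|\,\|\pi-\delta_i\|^2$.

## III. Hardness of Average Age Minimization

> **Theorem 1.** For every fixed $\epsilon>0$, approximating $A^*$ within a factor $n^{1/3-\epsilon}$ is NP-hard, even when all weights are $1$. This remains true if $\mathbf P$ must be doubly stochastic.

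*Proof:* See Appendix A. ∎

With equal weights, the doubly stochastic chains are exactly the peak age optimal ones [1]. For them, $A^{\rm ave}/n$ is the Kemeny constant as defined in [4]. Thus Theorem 1 also applies to Problem 1 of [4], on undirected graphs with the uniform distribution.

The hardness comes from the lack of memory. With equal weights, an agent that can repeat a traversal of a spanning tree is within a factor $2$ of the best trajectory of any kind.

## IV. Lower Bounds for Randomized Trajectories

### A. Ring Distance

> **Definition.** A *ring* $C$ is a single edge or a cycle. Its length is $\ell(C)=\lceil\sqrt{|C|}\rceil$, where $|C|$ counts edges. The *ring distance* $\rho_\Gamma(s,t)$ in a graph $\Gamma$ is the least total length of a sequence of rings leading from $s$ to $t$, with consecutive rings intersecting. For a set $Y$, $\rho_\Gamma(v,Y)$ is the ring distance after contracting $Y$ to one vertex.

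We omit the subscript when $\Gamma=G$. The distance is infinite if no such sequence exists.

A shortest sequence from $v$ to $Y$ is called a *chain of rings*, and its *cost* is $\rho_\Gamma(v,Y)^2$. Only its last member meets $Y$. Read in $\Gamma$, that member is a ring with one vertex in $Y$ or a path with both ends in $Y$. These one or two vertices are the *anchors*.

The distance $\rho_\Gamma(v,Y)$ is nonincreasing in $Y$. It is computable in polynomial time, since a shortest cycle through two vertices is found by minimum cost flow.

> **Lemma 1.** Let $Q$ be a circulation supported on edges and loops of a graph $\Gamma$ with at most $n$ vertices. For any two of its states,
> $$\rho_\Gamma(s,t)^2=O(\log^3 n)\,|Q|\,R(s,t).$$

*Proof:* See Appendix B. ∎

> **Theorem 2.** Let $\Gamma$ be an induced subgraph of $G$, let $Y\subseteq V(\Gamma)$, and let $v\in V(\Gamma)\setminus Y$. Start any Markov chain on $G$ at a vertex of $Y$. Let $p>0$ be the probability that it returns to $Y$ within $t$ steps, and that until this first return it stays in $\Gamma$ and visits $v$. Then
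> $$\rho_\Gamma(v,Y)^2=O(\log^3n)\;t\,\bigl(1+\ln(1/p)\bigr).$$

*Proof:* Condition on the event. Let $f_{yz}$ and $g_{yz}$ be the expected numbers of steps from $y$ to $z$ before and after the first visit to $v$, with row sums $f(y)$ and $g(y)$.

The conditioned law has relative entropy $\ln(1/p)$. Apply the chain rule, and group steps by their current vertex and by whether $v$ has been visited. Relative entropy is convex and dominates squared Hellinger distance, so

$$\sum_{y,z}\Bigl[\bigl(\sqrt{f_{yz}}-\sqrt{f(y)P_{yz}}\bigr)^2+\bigl(\sqrt{g_{yz}}-\sqrt{g(y)P_{yz}}\bigr)^2\Bigr]\le\ln(1/p).\tag{2}$$

Put $Q=f+g$ and $\psi_y=f(y)/Q(y)$. Then

$$f_{yz}-\psi_yQ_{yz}=\Bigl(\sqrt{(1-\psi_y)f_{yz}}-\sqrt{\psi_yg_{yz}}\Bigr)\Bigl(\sqrt{(1-\psi_y)f_{yz}}+\sqrt{\psi_yg_{yz}}\Bigr).$$

By Cauchy–Schwarz, the square of the second factor is at most $Q_{yz}$. Since $(1-\psi_y)f(y)=\psi_yg(y)$, the square of the first is at most the summand in (2). Hence

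$$\sum_{y,z}(f_{yz}-\psi_yQ_{yz})^2/Q_{yz}\le\ln(1/p).$$

After contracting $Y$, the matrix $Q$ is a circulation with $|Q|\le t$. Let $u$ be its potential from $Y$ to $v$, and let $R=u(v)$. As $f$ is a unit flow from $Y$ to $v$,

$$R=\sum_{y,z}(f_{yz}-\psi_yQ_{yz})(u(z)-u(y))-\psi^{\mathsf T}Lu\le\sqrt{2R\ln(1/p)}+1.$$

So $R\le2+2\ln(1/p)$, and Lemma 1 finishes the proof. ∎

### B. The Cost of Serving a Set of Terminals

Call a pair $(r,a)$, with $r\in V$ and $a\ge1$, *admissible* if some circulation $Q^*$ on $G$, with $|Q^*|=1$ and resistances $R^*$, satisfies

$$\mathbb E_\pi\tau_r\le a,\qquad\sum_iw_iR^*(r,i)\le4Wa.\tag{3}$$

There is an admissible pair in which $a$ is a power of two and $Wa\le4A^*$. To see this, take a chain with $A^{\rm ave}\le2A^*$, round $A^{\rm ave}/W$ up to a power of two, and let $r$ minimize $\mathbb E_\pi\tau_r$. By (F3) and the triangle inequality, $R^*(r,i)\le4\mathbb E_\pi\tau_i$.

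Fix an admissible pair. A vertex $v\ne r$ has *rank* $j\ge0$ if $4^{j-1}<\rho(v,r)\le4^j$. Let $V_j$ consist of $r$ and the vertices of rank at most $j$. For a vertex $i$ of rank $j$ and a set $X$ of other vertices of rank $j$, put

$$\gamma(i,X)=\min\bigl\{16^j,\ \rho_{G-V_{j-2}}(i,X)^2\bigr\},\qquad \gamma(i,\emptyset)=16^j.$$

> **Lemma 2.** Let $c\ge n^{-6}$, and let $X$ be a set of vertices of rank $j$ with $R^*(r,i)\le1/c$ for all $i\in X$. For an absolute constant $C_0$,
> $$\sum_{i\in X}\gamma(i,X-i)\le M_{c,j}:=\frac{C_0\log^8n}{c}\min\{1,a/16^j\}.$$

*Proof:* See Appendix C. ∎

## V. Average Age Minimization

By (F3), we need two things. Heavy terminals must have small resistance to $r$, and the agent must return to $r$ quickly from a stationary start. The first two stages of the algorithm meet these requirements in an idealized model in which rings do not disturb one another. The third stage builds an actual Markov chain. The factor $n^{1/3}$ is lost only there.

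### A. Choosing Links

Let $\beta=2^{\lceil\sqrt{\log_2 n}\rceil}$, and let $c_0$ be the largest power of $\beta$ that is at most $n^{-5}$. A *class* is a power of $\beta$ that is at least $c_0$.

A *link of rank $j$* is a chain of rings that starts at a vertex $v$ of rank $j$ and is of one of two kinds.

- The *radial* link of $v$ is a fixed chain from $v$ to $V_{j-1}$.
- A *lateral* link is a chain of cost at most $16^j$, in $G-V_{j-2}$, from $v$ to a set of vertices of rank $j$.

A *system* is a set of links in which each anchor other than $r$ is assigned a *successor*. This is a link of the system that starts at that anchor, and successors form no cycle. The *closure* of a link consists of the link and its iterated successors. Its *depth* is the length of its longest sequence of successors.

> **Lemma 3.** For an admissible pair, one can compute in randomized polynomial time, with probability at least $1-1/n$, a system $\mathcal L_c$ for each class $c\le1$ such that:
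>
> (a) each link of rank $j$ has depth $O(\log n)$, and its closure costs at most $\kappa16^j$, where $\kappa\lesssim1$;
>
> (b) $\sum_c c\sum_{\Lambda\in\mathcal L_c}\mathrm{cost}(\Lambda)\,(1+16^{\mathrm{rank}(\Lambda)}/a)\lesssim1$;
>
> (c) every $i\ne r$ starts a link, and $\sum_{i\ne r}w_i/c_i\lesssim Wa$, where $c_i$ is the largest class in which it does.

*Proof:* See Appendix D. ∎

### B. Building a Plan

> **Definition.** A *plan* consists of edge capacities $x_e\ge0$ and a maximum weight spanning tree $T$ for $x$, rooted at $r$. Tree edges have positive capacity, and positive capacities lie between $n^{-O(1)}$ and $n^{O(1)}$.

Write $x(v)=\sum_{e\ni v}x_e$, and let $y\wedge z$ be the lowest common ancestor of $y$ and $z$ in $T$. The capacity $x(C)$ of a ring is the least capacity of its edges. Let $d(v)$ be the least value of $\sum_C1/x(C)$ over sequences of rings from $r$ to $v$, with $d(r)=0$.

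> **Lemma 4.** From the systems of Lemma 3, one can compute in polynomial time a plan with
> $$\sum_ex_e\lesssim1,\qquad\sum_iw_id(i)\lesssim Wa,\qquad\sum_{y,z}x(y)x(z)\,d(y\wedge z)\lesssim a.$$

*Proof:* See Appendix E. ∎

### C. From a Plan to a Trajectory

Superposing flows around the rings is not enough, because the agent would switch between them wherever they meet. We instead use a nested sequence of sparse subgraphs. Each carries a flow strong enough to keep the agent on its course past the weaker ones.

> **Lemma 5.** From any plan, one can compute in polynomial time a circulation $Q$ on $G$ with $Q(v)=O(n^{1/3})\,x(v)$ for all $v$, such that for every vector $b\ge0$,
> $$\Bigl\|\sum_vb_v(\delta_v-\delta_r)\Bigr\|^2\le(\log n)^{O(1)}\sum_{y,z}b_yb_z\,d(y\wedge z).$$

*Proof:* See Appendix F. ∎

> **Theorem 3.** There is a randomized polynomial time algorithm that, given a connected undirected mobility graph and positive weights, returns with probability at least $1-1/n$ a randomized trajectory with
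> $$A^{\rm ave}(\mathbf P)\le n^{1/3}\,2^{O(\sqrt{\log n})}\,A^*.$$

*Proof:* Run the three stages for every $r\in V$ and every power of two $a\in[1,8n^2]$. Add a loop of flow $K=\lceil n^{1/3}\rceil$ at $r$, which does not change $L$. Evaluate (1) for each resulting chain and return the best.

Consider the run with an admissible pair satisfying $Wa\le4A^*$. Lemmas 4 and 5 give $K\le|Q|\lesssim K$. Lemma 5 with $b=\delta_i$ gives $\sum_iw_iR(r,i)\lesssim Wa$. Since $\pi_v=O(x(v))$ for $v\ne r$, Lemma 5 with $b=\pi$ gives $\|\pi-\delta_r\|^2\lesssim a$. By (F3),

$$A^{\rm ave}(\mathbf P)\le W+2|Q|\sum_iw_i\bigl(R(r,i)+\|\pi-\delta_r\|^2\bigr)\lesssim KWa\le4KA^*.\qquad∎$$

## VI. Conclusion

On undirected mobility graphs with arbitrary positive weights, the best randomized trajectory can be approximated within $n^{1/3+o(1)}$ in randomized polynomial time. No smaller exponent is possible unless $\mathrm{NP}=\mathrm{RP}$. The algorithm chooses its own stationary distribution, so its output need not be peak age optimal. We do not determine the threshold for a prescribed stationary distribution or for directed graphs.

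## Appendix

### A. Proof of Theorem 1

Set Splitting asks for a 2-coloring of a ground set in which each of several given sets receives both colors. It is NP-complete for sets of size at most three [18, SP4]. Let $g$ be the number of elements plus the number of sets. Let $K$ be a large integer, and call a path with $K$ edges a *corridor*.

A *cell* has the following parts.

- There are two vertices $a_1,a_2$.
- Each element has a vertex adjacent to both $a_1$ and $a_2$.
- For each set $S$ and $k\in\{1,2\}$, a vertex $S^k$ is adjacent to the elements of $S$ and is joined to $a_k$ by a corridor.

Place $K^2$ cells in a row. Join each $a_k$ to the next cell's $a_k$ by a corridor, called a *rail* and counted with the earlier cell. Add the edge $a_1a_2$ in the first and last cells. Then $n=O(gK^3)$.

*If a splitting exists.* Send unit flow around the cycle formed by the rails and the two added edges. In each cell, for each $S$ and $k$, send unit flow from $a_k$ along the corridor to $S^k$, then to an element of $S$ of color $k$, then back to $a_k$. Attach each unused element to $a_1$ by unit flow in both directions.

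The two colors' flows share no vertex. By (F2), any two vertices of the long cycle are at resistance at most $1$, and every other vertex is at resistance at most $1$ from one of them. So all resistances are at most $9$. Add loops to equalize the values $Q(v)=O(g)$. The chain is now doubly stochastic, and (F3) gives $A^{\rm ave}=O(gn^2)=O(g^3K^6)$.

*If the age is small.* Suppose that some chain has $A^{\rm ave}\le\eta K^7$, where $\eta$ is a small absolute constant. We construct a splitting.

Scale so that $|Q|=K^3$, and put $q_i=\|\pi-\delta_i\|^2$. Then $\sum_iq_i\le\eta K^4$. Choose $s$ in the first third of the row and $t$ in the last third with $q_s,q_t=O(\eta K)$. The potential $u$ from $s$ to $t$ has energy $O(\eta K)$. By averaging, some cell in the middle third, with its corridors, has

$$\sum_iq_i=O(\eta K^2),\qquad\text{total flow }O(K),\qquad\text{energy }O(\eta/K).$$

Consider a corridor of this cell, with its vertices numbered consecutively. The net flow $F=Q_{k,k+1}-Q_{k+1,k}$ is constant along it, so $|F|=O(1)$. Wherever $Lf=0$, the quantity $Q_{k,k+1}f_{k+1}-Q_{k+1,k}f_k$ is also constant.

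We first bound $|F|$ from below. Some $v$ in the middle third of the corridor has $q_v=O(\eta K)$, and so $R(v,s)=O(\eta K)$. By (F2), the escape rate $\nu$ from $v$ to one of the two ends is $\Omega(1/(\eta K))$. Let $f_k$ be the probability of reaching $v$ before that end, starting $k$ steps from $v$. The constancy above gives $Q_{k,k+1}(f_k-f_{k+1})\ge\nu-|F|$. By Cauchy–Schwarz, $\sum_k1/Q_{k,k+1}=\Omega(K)$ on this part of the corridor. Thus $\nu\le|F|+O(1/K)$, and

$$|F|=\Omega(1/(\eta K)).\tag{4}$$

Now orient the corridor so that $F>0$, and define $\theta$ by $F\theta=Q_{k,k+1}u_{k+1}-Q_{k+1,k}u_k$. Then

$$u_{k+1}-\theta=(1-F/Q_{k,k+1})(u_k-\theta).$$

By (4), $|u_K-\theta|\le|u_0-\theta|/2$ when $\eta$ is small. The energy on edge $k$ equals $F[(u_k-\theta)^2-(u_{k+1}-\theta)^2]$. Summing gives $F(u_0-\theta)^2=O(\eta/K)$. Hence $u=\theta+O(\eta)$ on the whole corridor.

The two rails form a cut between $s$ and $t$, so their net flows are opposite. Summing $Lu$ over one side gives $|F|\,|\theta_1-\theta_2|=1$ for their values $\theta_1,\theta_2$. Therefore $|\theta_1-\theta_2|=\Omega(1)$, while $u(a_k)$ and all $u(S^k)$ equal $\theta_k+O(\eta)$.

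At least a third of the net flow in the corridor of $S^k$ passes through one edge to an element of $S$. By (4) and the energy bound, this element also has potential $\theta_k+O(\eta)$. Coloring each element by the nearer of $\theta_1,\theta_2$ splits every set.

The gap between the two cases is $\Omega(K/g^3)$. It exceeds $n^{1/3-\epsilon}$ for a suitable $K=g^{O(1/\epsilon)}$. ∎

### B. Proof of Lemma 1

Let $R_0=R(s,t)$. Since $\rho_\Gamma(s,t)\le n$, we may assume $|Q|R_0\le n^2$. Put $\varepsilon=1/(40\log_2n)$ and $R_k=R_0(2-20\varepsilon)^{-k}$.

We use a binary recursion. An instance at depth $k$ is a circulation on a vertex subset, with distinct terminals $s,t$ and $R(s,t)\le R_k$. Its arcs are *real* or *fake*. Real arcs lie on edges or loops of $\Gamma$, and fake arcs carry at most $4\varepsilon/R_k$ in total. Initially all arcs are real. Let $m$ be the total real flow of the instance, and let $u$ be its potential from $s$ to $t$.

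*Bottlenecks.* Call $z\notin\{s,t\}$ a *bottleneck* if some set $U_z$ contains $s$, avoids $z$ and $t$, and exchanges real flow at most $\varepsilon/R_k$ with the vertices outside $U_z+z$. Here both directions are counted. Also call $s$ and $t$ bottlenecks, with $U_s$ empty and $U_t$ containing everything but $t$.

Put $u_z=(u-u(z))\mathbf 1_{U_z}$. The arcs that cross between $U_z$ and the complement of $U_z+z$ carry at most $5\varepsilon/R_k$, and $u$ has range at most $R_k$. Therefore

$$Lu_z=\delta_z-\delta_s+e_z,\qquad\sum_ye_z(y)=0,\qquad\sum_{y\ne z}|e_z(y)|\le5\varepsilon.$$

For distinct bottlenecks $z,z'$, let $L^{\mathsf T}f=\delta_{z'}-\delta_z$. By (F1), $f$ has range $R(z,z')$. Evaluating $f^{\mathsf T}L(u_{z'}-u_z)$ in two ways gives

$$\bigl(u(z')-u(z)\bigr)\bigl(\mathbf 1[z\in U_{z'}]-\mathbf 1[z'\in U_z]\bigr)\ge(1-10\varepsilon)R(z,z')>0.\tag{5}$$

*One ring.* Give each edge a capacity equal to $2R_k/\varepsilon$ times its real flow. Give each non-bottleneck vertex capacity $1$. Every $s$–$t$ cut then has capacity at least $2$. For a cut with no vertex this follows from (F2). For a cut with one vertex it follows from the definition of a bottleneck, and with more vertices it is immediate.

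So there is a flow of value $2$ and total length at most $2mR_k/\varepsilon$. Drop the edge capacities and use integrality of minimum cost flow. This yields two $s$–$t$ paths of at most that total length which share only bottlenecks.

In their union, the vertices separating $s$ from $t$ are bottlenecks. List them in order, together with $s$ and $t$. Some consecutive pair $z,z'$ has $u(z)\le u(t)/2\le u(z')$. This pair lies in one block of the union, hence on one ring, and so

$$\rho_\Gamma(z,z')=O\bigl(\sqrt{mR_k/\varepsilon}\bigr).$$

*Two children.* By (5), $z\in U_{z'}$ and $z'\notin U_z$. Also by (5), both $R(s,z)$ and $R(z',t)$ are at most $R_{k+1}$. Let $S_1=U_z\cap U_{z'}$, and let $S_2$ be the complement of $U_z\cup U_{z'}\cup\{z'\}$.

If $z\ne s$, form a child with terminals $s,z$ by contracting everything outside $S_1$ into $z$ and deleting the loops at $z$. Redirected arcs become fake. Each of them bypasses $z$ across the cut of $U_z$, or bypasses $z'$ across the cut of $U_{z'}$. So the fake flow is at most $6\varepsilon/R_k\le4\varepsilon/R_{k+1}$. By (F2), the resistance between $s$ and $z$ does not increase. If $z'\ne t$, form a second child from $S_2$ and $z'$ in the same way. The two children share no real arc.

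Every instance has $m\ge1/R_k$ by (F2), so the depth is $O(\log n)$, and $2^kR_k=O(R_0)$ throughout. At depth $k$ there are at most $2^k$ instances, with total real flow at most $|Q|$. By Cauchy–Schwarz, their rings have total length $O(\sqrt{|Q|R_0/\varepsilon})$. Summing over depths proves the lemma. ∎

### C. Proof of Lemma 2

We use the following *closing argument* here and in Appendix E. Suppose that a connected subgraph $Z$ contains both ends of a path, and that $y\notin Z$ lies on the path. Follow the path from $y$ in both directions until it meets $Z$, and join the two meeting points within $Z$. This gives a cycle through $y$ that meets $Z$.

It follows that

$$\rho(v,r)\le\rho(v,Y)+3\cdot4^j\qquad\text{for }Y\subseteq V_j.\tag{6}$$

Indeed, let $Z$ be the union of the shortest ring sequences from the anchors to $r$. It has at most $2\cdot16^j$ edges and lies in $V_j$. If the chain from $v$ ends in a path, closing that path through $Z$ adds at most $2\cdot4^j$ to its length.

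Put $I=V_{j-2}$. By (6), $\rho(i,I)\ge4^{j-2}$ for $i\in X$. Run the stationary chain $Q^*$. A *sojourn* is a piece of its trajectory between consecutive visits to $I$. An *$i$-trip* is a piece between consecutive visits to $(X-i)\cup I$ that visits $i$. By (F2), $i$-trips occur at rate at least $c$ per slot.

Let $\lambda$ be a large constant times $\log^4n$. Call a sojourn *long* if it has at least $16^j/\lambda$ steps. By Theorem 2, for each $i\in X$ the following occur at rate at most $n^{-10}$:

- sojourns that visit $i$ and are not long;
- $i$-trips with both ends in $X-i$ and fewer than $\gamma(i,X-i)/\lambda$ steps.

Discard trips of the second kind and trips inside sojourns of the first kind. Such a sojourn has $O(n^2)$ steps, so the remaining $i$-trips have rate at least $c/2$.

Each step belongs to at most two trips, and each sojourn contains at most two trips with an end in $I$. So in a long sojourn of $m$ steps, the values $\gamma(i,X-i)$ of the remaining trips sum to at most $2\lambda m+2\cdot16^j\le4\lambda m$. If $q$ is the fraction of time spent in long sojourns, then

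$$\frac c2\sum_{i\in X}\gamma(i,X-i)\le4\lambda q.$$

The interior of a sojourn avoids $r$. Over a sojourn with $m\ge2$ steps, the times until the next visit to $r$ sum to at least $m^2/4$. Hence $q\le\min\{1,4\lambda a/16^j\}$ by (3), which proves the lemma. ∎

### D. Proof of Lemma 3

Let $\mathcal L_{c_0}$ consist of all radial links. Its contribution to (b) is $O(1)$.

Fix a class $c_0<c\le1$ and a rank $j$, and put $M=M_{c,j}$. Let $S^*$ be the set of rank $j$ vertices with $R^*(r,i)\le1/c$. The algorithm does not know this set.

Let $k_0=\lceil\log_\beta n\rceil$. For a set $S$ of rank $j$ vertices, form $S=S_0\supseteq S_1\supseteq\dots\supseteq S_{k_0-1}$ by retaining each vertex independently with probability $1/\beta$ at each step. Put $S_{k_0}=\emptyset$. Define the *share*

$$\xi(i,S)=\sum_{k=1}^{k_0}\beta^{-k}\,\mathbb E\,\gamma(i,S_k-i).$$

Shares are nonincreasing in $S$. If $S\subseteq S^*$, then

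$$\sum_{i\in S}\xi(i,S)\le k_0M.\tag{7}$$

For $k<k_0$, the $k$th terms sum to $\mathbb E\sum_{i\in S_k}\gamma(i,S_k-i)$, and Lemma 2 applies. For $k=k_0$, use $\beta^{k_0}\ge n$ and Lemma 2 for a singleton.

Since $1\le\gamma\le16n^2$, polynomially many samples give estimates in $[\xi,2\xi]$ with exponentially small failure probability.

*Selection.* Start with $S$ equal to all rank $j$ vertices and with residual weights $w_i$. While the estimated shares in $S$ sum to more than $4k_0M$, reduce the residual weights in proportion to these estimates until one reaches zero. Remove that vertex and estimate again.

By monotonicity and (7), at least half of each reduction falls outside $S^*$. So the removed weight is at most twice the weight of the rank $j$ vertices outside $S^*$. Summing over $j$ and using (3), the weight removed in class $c$ is at most $8cWa$.

*Links.* Sample the sets $S_k$ for the final $S$. Give $i\in S_{k-1}\setminus S_k$ a lateral link to $S_k$ if $\gamma(i,S_k)<16^j$, and its radial link otherwise. The successors of a lateral link are the links just given to its anchors. The successors of a radial link are radial links, which we add to the system.

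A radial link of rank $j$ costs at most $16^j$. It has at most two successors, both of lower rank, so its closure costs at most $2\cdot16^j$. Any sequence of successors contains at most $k_0$ lateral links. This proves (a) with $\kappa=O(2^{k_0})$.

The expected total cost is at most $2\beta\sum_{i\in S}\xi(i,S)\le8\beta k_0M$. Repeat the sampling until the cost is at most twice this bound, abandoning the run after $n$ failures. Summing over $c$ and $j$ gives (b).

Finally, a vertex with $c_i=c<1$ was removed in class $\beta c$. Hence $\sum_iw_i/c_i\le W+\sum_{c<1}8\beta Wa\lesssim Wa$, which is (c). ∎

### E. Proof of Lemma 4

In a link of total length $\rho$, give each member $C$ capacity $\rho/\ell(C)\ge1$ on all its edges. The reciprocals sum to $1$ over the members. The total edge capacity is at most the cost $\rho^2$.

We process classes in increasing order, maintaining nested systems $\mathcal A_c\supseteq\mathcal A_{\beta c}$ of *active* links. Initially $\mathcal A_c=\bigcup_{c'\ge c}\mathcal L_{c'}$. Let $x^c$ be $c$ times the sum of the capacities of the links in $\mathcal A_c$.

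For a vertex $v\ne r$ on an active link, let $j_c(v)$ be the least rank of an active link containing it. By (6), the vertices of a rank $j$ link have rank at most $j+1$. Its non-anchors have rank at least $j-1$, and its anchors other than $r$ start links of their own. Thus

$$|j_c(v)-\mathrm{rank}(v)|\le1.\tag{8}$$

*Construction.* Vertices carry *loads*, initially zero. On entering class $c$, add $x^c(v)$ to the load of each $v\ne r$. Then perform the following stage $(c,j)$ for each $j$ in decreasing order.

1. Let $Z=\{v:j_c(v)=j\}$. Take a maximum spanning forest for $x^c$ among the active edges inside $Z$. Each tree has an active edge to $r$ or to a vertex with smaller $j_c$, because the active links of rank at most $j$ form a connected graph containing $r$. Root the tree through such an edge.

2. Put $\theta=\beta\kappa c\,16^j\log n$. Choose at most $\mathrm{load}(Z)/\theta$ vertices whose deletion leaves components of load at most $\theta$. To do so, repeatedly choose a lowest vertex whose remaining subtree has load above $\theta$, and cut that subtree off.

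3. For each chosen vertex, take an active link of rank $j$ containing it. Add the closure of this link to $\mathcal A_{\beta c}$.

4. Delete from the forest all vertices on links of $\mathcal A_{\beta c}$. The remaining components are the *pieces* of this stage. Put each piece and its parent edge into $T$, and move its load to its parent.

Later stages of the same class promote only links that avoid $Z$. So each vertex other than $r$ enters exactly one piece. The parent of a piece is $r$ or belongs to a piece of a later stage. Hence $T$ is a spanning tree once the process ends.

*Loads.* Consider

$$\Psi=\sum_{v\ne r}\mathrm{load}(v)\,(1+16^{j_c(v)}/a).$$

Moving loads does not increase $\Psi$. By (8), changing class multiplies it by at most $16^2$. The links promoted in one stage add $O(\Psi/\log n)$ at the next class, by Lemma 3(a), and there are $O(\log n)$ stages per class. The original links add $\lesssim1$ per class, by Lemma 3(b).

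Therefore $\Psi\lesssim1$ for $O(\sqrt{\log n})$ classes. Within a constant number of classes beyond $c=1$, we have $\theta>\Psi$. Promotions then stop, and the process ends. In particular, $\sum_{c,e}x^c_e\lesssim1$.

*Capacities.* Let $x_e$ be the largest class in which $e$ is active, or zero if there is none. If both ends of $e$ lie in one piece of class $c$, raise $x_e$ to $x_e^c$ when this is larger. Then $x\le\sum_cx^c$, which gives the first inequality.

A vertex active in class $c$ has only edges of capacity at least $c$ on its tree path to $r$. Within a piece, $T$ is part of a maximum spanning forest for $x^c$. So no non-tree edge has more capacity than a tree edge of its fundamental cycle. Thus $(x,T)$ is a plan.

*Distances.* Let $v$ lie in a piece $\Pi$ of stage $(c,j)$. Follow an active link of rank $j$ from $v$ towards its anchors. If it ends in a path, apply the closing argument with the union of the successors' closures and $r$. At a cost $\sum_C1/x^c(C)\le2/c$, we reach $r$ or a link of smaller depth. Repeating this gives a ring sequence from $v$ to $r$ of cost $O(\log n)/c$ under $x^c$. It uses only active links of rank at most $j$.

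The initial rings inside $\Pi$ keep their capacities under $x$. The first other ring has capacity at least $c$ and contains an edge $e$ leaving $\Pi$. The far end of $e$ is $r$ or belongs to the same or a later stage, so it is not a descendant of $\Pi$. Hence $e$ is the parent edge of $\Pi$, or its fundamental cycle contains that edge and has capacity at least $c$.

Thus $d(v)\le d(\text{parent of }\Pi)+O(\log n)/c$. A root path meets at most one piece per stage, so $d(v)\lesssim1/c$. Terminal $i$ lies in a piece of class at least $c_i$, and Lemma 3(c) gives the second inequality.

Finally, when $\Pi$ is formed, its load is at least the sum of $x(v)$ over $\Pi$ and its descendants. That load is at most $\theta$. Grouping pairs by the piece containing $y\wedge z$ gives

$$\sum_{y,z}x(y)x(z)d(y\wedge z)\lesssim\sum_\Pi\frac{\mathrm{load}(\Pi)^2}{c_\Pi}\lesssim\sum_{(c,j)}\mathrm{load}(Z)\,16^j\lesssim a.\qquad∎$$

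### F. Proof of Lemma 5

We use two known results.

- Every bridgeless multigraph has an integer circulation with absolute values in $\{1,\dots,5\}$, computable in polynomial time [16], [17].
- A connected graph with $m>h$ vertices has a set of at most $m/h$ vertices within distance $h$ of every vertex [19]. It is found greedily on a spanning tree.

**1) Regions.** Round positive capacities up to powers of $16$. The $O(\log n)$ powers in their range are the *levels*. A *block of level $c$* is a maximal 2-connected subgraph or a bridge of $\{e:x_e\ge c\}$. We regard the level $c_B$ as part of the name of a block $B$.

If two blocks share an edge, the one of lower level contains the other. A block contains the fundamental cycle of each of its non-tree edges. So its tree edges form a subtree that spans it, with a top vertex $t_B$. Define $\varrho(r)=0$ and

$$\varrho(v)=\min\{\varrho(t_B)+1/c_B:\ B\text{ contains the parent edge of }v\}.$$

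Let $B(v)$ be the minimizer of lowest level. The parent of $v$ is $t_{B(v)}$ or has its own parent edge in $B(v)$. Hence $\varrho$ is nondecreasing down $T$. On any block $B$, it therefore lies between $\varrho(t_B)$ and $\varrho(t_B)+1/c_B$. Each ring lies in a block of its capacity, so $\varrho\le d$.

A *region* $\Omega$ is a maximal subtree of $T-r$ on which $B(v)$ is constant. Let $B$ be this block and $c_\Omega$ its level. The *top edge* of $\Omega$ is the parent edge of its top vertex. Let $D_\Omega$ consist of $\Omega$ and its descendants. We claim:

- **(R1)** $B\cap D_\Omega=\Omega$.
- **(R2)** Every vertex of $B-t_B$ lies in a region of level at least $c_\Omega$.
- **(R3)** The root path of $v$ meets at most $c\varrho(v)$ regions of level $c$. A downward path in $B-t_B$ meets at most $c/c_\Omega$ of them.

For (R2), a block of lower level that is a minimizer at a vertex of $B-t_B$ would contain $B$. It would then be a minimizer on $\Omega$ too, contrary to the choice of $B$. For (R1), monotonicity makes $B$ a minimizer throughout $B\cap D_\Omega$, and (R2) applies.

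For (R3), let $\Omega'$ lie below $\Omega''$, both of level $c$. By (R1) their blocks are distinct, hence edge-disjoint. So the top of the block of $\Omega'$ lies in $D_{\Omega''}$, and $\varrho$ gains at least $1/c$ at each successive region of level $c$. The range of $\varrho$ on $B$ is at most $1/c_\Omega$, and both bounds follow.

A region *owns* a private copy of each edge of $B$ with an end in $\Omega$. Contracting $B\setminus\Omega$ to an *apex* turns these copies into a multigraph $\Gamma(\Omega)$. It is 2-connected if $|\Omega|\ge2$.

Owned edges at the apex, other than the top edge, are *exits*. By (R1), they leave $D_\Omega$. An exit *crosses* another region if its fundamental cycle in $T$ contains the parent edge of a vertex of that region. By (R2) and (R3), an exit owned at level $c'$ crosses only regions of levels $c\ge c'$, and at most $2c/c'$ regions of level $c$.

**2) Cores.** Take a 2-connected subgraph of $\Gamma(\Omega)$ containing the top edge and $k\ge1$ marked vertices. To *thin* it, start with a cycle through the top edge. For each mark not yet included, add a path through it with two distinct ends in the current subgraph, using Menger's theorem. The result is 2-connected and has cycle rank at most $2k$. It stays connected when the apex is deleted. Two parallel edges count as a cycle here.

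Let $K=\lceil n^{1/3}\rceil$, and let $h$ be a large constant times $\log n$. Rounds are indexed by powers $\phi$ of $16$, starting at the lowest level. In round $\phi$, each region has a connected spanning subgraph $H_\phi(\Omega)$ of $\Gamma(\Omega)$. It consists of a *core* and a forest inside $\Omega$ attaching the other vertices to the core. If the core is empty, it consists of a spanning tree of $\Omega$ and the top edge.

Let $H_\phi$ be the union of these graphs, with the contractions undone. Its edges are *alive* in round $\phi$.

For $\phi\le c_\Omega$, use the following initial graph. If $|\Omega|\le K$, the core is empty. Otherwise choose at most $|\Omega|/K$ marks within $K$ tree steps of every vertex of $\Omega$. Thin $\Gamma(\Omega)$ to obtain the core, and attach the other vertices by a forest of depth at most $K$.

Now suppose that $\phi\ge c=c_\Omega$ and the core is nonempty. Project $V$ onto the core as follows. Vertices outside $D_\Omega$ go to the apex. Every other vertex goes to its nearest ancestor in $\Omega$, possibly itself, and then along the forest to the core. Each *fiber* of this projection is connected in $H_\phi$.

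A *leak* is a non-core edge that joins two fibers and is or once was alive. It is either an owned edge that has been deleted or an exit crossing $\Omega$. The *weight* of a dead leak is the last round in which it was alive. Declare the following core vertices to be *stops*:

- the apex, the top vertex, and a non-apex vertex with the largest fiber;
- vertices of core degree at least three;
- projections of the ends of alive leaks.

Walk along each path between these stops, adding up the weights of dead leaks at the vertices passed. Whenever the sum exceeds $\phi^2/c$, make the current vertex a stop and reset the sum. The resulting paths between stops are *hops*.

Let $m$ be the number of non-apex stops. If $m\le h$, the next core is empty. Otherwise mark at most $m/h$ of them so that each is within $h$ hops of a mark, avoiding the apex, and thin the core. Complete the new core to $H_{16\phi}(\Omega)$ using edges of $H_\phi(\Omega)$. A region with an empty core does not change again.

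**3) The cores disappear quickly.** Let $N=2K^2$. We claim that in round $\phi$ the cores of level $c$ have total cycle rank at most

$$N\min\{1,(c/\phi)^2\}.\tag{9}$$

For $\phi\le c$ this follows from $2n/K\le N$. We continue by induction on the round.

Let $\iota_\psi(\Omega)$ be the cycle rank of its core in round $\psi$, plus the number of alive exits crossing it. A core has no more exits than its cycle rank. By the crossing bound and the induction hypothesis,

$$\sum_{c_\Omega=c}\iota_\psi(\Omega)\le\sum_{c'\le c}\frac{3c}{c'}N\min\{1,(c'/\psi)^2\}=O\bigl(N\min\{c/\psi,(c/\psi)^2\}\bigr).$$

At most $\iota_\psi(\Omega)$ leaks have weight $\psi$. Therefore

$$m\le2+4\iota_\phi(\Omega)+\frac{2c}{\phi^2}\sum_{\psi<\phi}\psi\,\iota_\psi(\Omega).$$

Over the regions of level $c$ with $m>h$, the sum of $m$ is $O(N\log n)(c/\phi)^2$. Each new cycle rank is at most $2m/h$. A large enough constant in $h$ proves (9) for round $16\phi$.

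In particular, cores of level $c$ are empty once $\phi>\sqrt N\,c$. There are $O(\log n)$ rounds.

**4) The circulation.** Let $F_\phi$ be a signed circulation with absolute values in $\{1,\dots,5\}$ on the non-bridges of $H_\phi$, and zero elsewhere. Form $\sum_\phi\phi F_\phi$ and orient each edge by its sign.

If $\phi$ is the last round in which an edge is a non-bridge, its flow is between $\phi/2$ and $6\phi$, in the direction of $F_\phi$. Add flow $Kc_\Omega$ in both directions on each non-core edge of the initial graph of $\Omega$. This defines $Q$.

Core edges are non-bridges because fibers are connected. So every initial edge carries flow, and $Q$ is irreducible.

An edge owned by $\Omega$ can be a non-bridge only while $\Omega$ has a core or is crossed by an alive exit. By (9) and the crossing bound, this requires $\phi=O(Kc_\Omega)$. An edge $e$ has at most two owners, each of level at most $x_e$. Hence $Q(v)=O(K)x(v)$.

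**5) Variation along a hop.** Fix $b\ge0$, and solve $Lu=\sum_vb_v(\delta_v-\delta_r)$ with $u(r)=0$.

Let $\mathcal E_\Omega$ be the energy of $u$ on the arcs that are owned by $\Omega$ or, in some round, have their tail in the fiber of a non-stop of $\Omega$. Such a fiber has at most $|D_\Omega|/2$ vertices. It also contains all of $D_{\Omega'}$ for each lower region $\Omega'$ that it meets. So each arc is counted for $O(\log n)$ regions, and

$$\sum_\Omega\mathcal E_\Omega=O(\log n)\,\mathcal E(u).\tag{10}$$

Consider a hop of round $\phi\ge c=c_\Omega$. The only alive edges leaving the fiber of an interior vertex are its two hop edges. Each $F_\psi$ with $\psi\ge\phi$ is therefore constant along the hop. So the hop is a directed path, with flow at least $\phi/2$ on each edge.

Let $z$ be an interior vertex, $z^+$ the next vertex, and $S$ the fiber of $z$. Let $\mu$ be the flow leaving $S$ through leaks, and $\mathcal E_S$ the energy on arcs with tail in $S$. Start the chain $X_k$ at $z$, with total measure $Q(z)$. Stop at the first time $\sigma\ge1$ at which it returns to $z$ or leaves $S$. Under this measure, each arc's expected number of traversals is at most its flow.

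Put

$$J=\sum_{k<\sigma}\frac{b_{X_k}}{Q(X_k)},\qquad M=u(X_\sigma)-u(z)+J.$$

Then $M$ is a stopped martingale, with $\int M=0$ and $\int M^2\le\mathcal E_S$. Also $\int J\le b(S)$. The walk ends at $z$, takes the hop edge to $z^+$, or leaves through a leak. The last event has measure at most $\mu$. Splitting $\int M=0$ over these cases and using Cauchy–Schwarz gives

$$\frac\phi2\,|u(z^+)-u(z)|\le b(S)+\sqrt{\mu\,\mathcal E_S}.$$

The edges with added two-way flow lie within fibers, so they are never leaks. Hence the values $\mu$ along a hop sum to at most $6\phi^2/c$. The first edge of the hop is bounded directly by its energy. The total variation of $u$ along the hop is therefore $O(\Delta_\Omega)$, where

$$\Delta_\Omega=b(D_\Omega)/c_\Omega+\sqrt{\mathcal E_\Omega/c_\Omega}.$$

**6) Summation.** From $v\in\Omega$, at most $K$ edges with two-way flow $Kc_\Omega$ lead to the initial core, or to the parent of $\Omega$ if that core is empty. Along them, $u$ changes by at most $\Delta_\Omega$.

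In each round, at most $h+1$ hops lead to the next core. In the last round they lead to the top edge. Consequently

$$|u(v)-u(\text{parent of }\Omega)|=O(\log^2n)\,\Delta_\Omega.$$

Let $\Sigma=\sum_\Omega b(D_\Omega)^2/c_\Omega$. Telescoping along root paths and using (10),

$$\tfrac12\mathcal E(u)=\sum_vb_vu(v)\le(\log n)^{O(1)}\Bigl(\Sigma+\sqrt{\Sigma\,\mathcal E(u)}\Bigr).$$

Thus $\mathcal E(u)\le(\log n)^{O(1)}\Sigma$. Finally, applying (R3) at each level gives

$$\Sigma=\sum_{y,z}b_yb_z\sum_{\Omega:\ y\wedge z\in D_\Omega}\frac1{c_\Omega}\le O(\log n)\sum_{y,z}b_yb_z\,d(y\wedge z).$$

By (F1), this proves the lemma. ∎
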